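# A Sharp Factor-of-Four Bound for Joint Channel and Data Estimation in MIMO DS-CDMA Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takeuchi, Vehkaperä, Tanaka, and Müller bounded the constrained capacity of randomly spread MIMO DS-CDMA without channel state information from below, using successive decoding with LMMSE channel estimation. This paper determines how loose that bound can be. We assume i.i.d. Rayleigh block fading, independent Gaussian spreading in each symbol period, equal powers, phase-shift keying (PSK), and the large-system limit.

With half of the users silenced, their receiver attains at least one quarter of the constrained capacity of the full system. This holds for every SNR, load, PSK order, antenna configuration, and coherence time $T\ge2$. The constant is sharp: for single-antenna QPSK with large $T$ and very high SNR, the capacity can approach four times the best rate of the receiver over all loads and powers. If the active users may take over the power of the silent ones, the worst-case factor for given $T$ is exactly $T(T-1)/\lfloor T^2/4\rfloor$.

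We also answer a question of the same authors. Discarding the cross-user covariances of the estimation errors always causes a positive rate loss, and one extra pilot period compensates for it in each decoding stage. No replica assumption is used.

## I. Introduction

Multiple-input multiple-output (MIMO) direct-sequence code-division multiple-access (DS-CDMA) receivers must separate many data streams while learning the channel of each. Large-system analysis is the standard tool for assessing them. With perfect channel state information (CSI), random matrix theory covers linear receivers and Gaussian inputs [2], [3], and the replica method covers discrete inputs [4], [5]. The replica predictions have since been confirmed for the basic Gaussian linear model [6]–[8].

Without CSI, one usually settles for lower bounds based on linear minimum mean-squared error (LMMSE) channel estimation [9], [10]. Successive decoding improves these bounds by turning decoded symbols into pilots [11], [12]. Takeuchi *et al.* [1] analyzed such a receiver, called joint channel estimation, multiuser detection, and decoding (CE-MUDD), and found large gains over one-shot estimation. Their upper bound is based on perfect CSI, so it cannot tell whether the remaining loss is due to the receiver or to the channel. They also left open whether their neglect of cross-user error covariances matters in large systems.

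Related work gives further lower bounds [13], [14] and large-system equivalences for trained MIMO channels [15]. For Gaussian inputs, Jindal *et al.* [16] showed that joint processing of pilots and data loses $O(\ln T/T)$ relative to perfect CSI. The closest precedent for our constant is due to Koliander *et al.* [17]. They showed that generic time-varying block fading can have about four times the degrees of freedom of constant block fading [18]. That result compares the high-SNR slopes of two channels, and its dimension count motivates our example. To our knowledge, no earlier result bounds the ratio between the constrained capacity and the rates of [1] uniformly in the system parameters.

This paper proves such a bound with the best constant. The key step is that revealing all other symbols of a block helps a detector no more than giving it $T$ pilot periods. Halving the load halves the amount of training needed to overcome interference, and this leads to the factor four. We also show that, at any fixed SNR, load, and PSK order, joint CE-MUDD loses $\Theta(\ln T/T)$ relative to perfect CSI, whereas the optimal receiver loses only $O(1/T)$. Table I lists the receivers.

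**Table I. Receivers considered.**

| Rate | Channel estimation uses | Detector uses |
|---|---|---|
| $C_{\rm one}$ | pilots | per-user error covariances |
| $C_{\rm joint}$ | pilots and decoded periods | per-user error covariances |
| $C_{\rm full}$ | pilots and decoded periods | all error covariances |
| $C_{\rm opt}$ | the whole block | the exact posterior |

Sections II and III define the channel and the receivers. Section IV presents the main results, and Section V concludes. The longer proofs are in the appendices.

### A. Notation

Information is measured in nats and is always conditioned on the spreading sequences. A *standard* matrix has i.i.d. $\mathcal{CN}(0,1)$ entries. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We write $D(z)=z-1-\ln z$.

## II. MIMO DS-CDMA Channel

There are $K$ users, each with $M$ antennas and power $P$. The receiver has $N$ antennas, the spreading factor is $L$, and the noise variance is $N_0$. Put $n=KM$ and $\nu=MN_0/P$. After scaling, the channel of [1] is
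$$
Y_t=S_tU_tH+\sqrt\nu\,W_t,\qquad t=1,\dots,T,\quad T\ge2. \tag{1}
$$
Here $H\in\mathbb C^{n\times N}$ and $W_t$ are standard, and $S_t\in\mathbb C^{L\times n}$ has i.i.d. $\mathcal{CN}(0,1/L)$ entries. The matrix $U_t$ is diagonal, with i.i.d. entries uniform on the $q$th roots of unity, $q\ge2$. All these matrices are independent. The receiver knows the $S_t$ but not $H$.

In the large-system limit, $L\to\infty$ and $n/L\to\alpha>0$, with $M,N,T,q,\nu$ fixed. Thus $\alpha=\beta M$ in the notation of [1]. The symbols $o(\cdot)$, $\limsup$, and $\liminf$ refer to this limit.

With $\mathcal U=(U_t)$ and $\mathcal Y=(Y_t)$, the constrained capacity is
$$
C_{\rm opt}=\frac1{LT}I(\mathcal U;\mathcal Y).
$$
No other law on the PSK symbols, chosen independently of the spreading, does better. Indeed, mutual information is concave in the input law, and fixed rotations of the symbols can be absorbed into the $S_t$. Our upper bounds therefore also cover arbitrary pilot placement and biased PSK signaling.

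## III. Receivers

Consider a decoding stage in which $x$ periods are already known. Stacking those periods gives
$$
Y^\circ=AH+\sqrt\nu\,W^\circ,\qquad Y=SBH+\sqrt\nu\,W. \tag{2}
$$
The known matrix $A\in\mathbb C^{xL\times n}$ has i.i.d. $\mathcal{CN}(0,1/L)$ entries, and $B=\operatorname{diag}(b_1,\dots,b_n)$ holds the current symbols. Given $Y^\circ$, the matrix $H$ is Gaussian with independent columns. Its mean $\hat H$ and column covariance $\Sigma$ are
$$
\hat H=\Sigma A^HY^\circ/\nu,\qquad \Sigma=(I+A^HA/\nu)^{-1}.
$$
A detector using all of $\Sigma$ achieves
$$
c_x=\frac1L I(B;Y\mid Y^\circ).
$$

The detector of [1] replaces $\Sigma$ by the matrix $\tilde\Sigma$ that keeps only its $M\times M$ diagonal blocks. Its likelihood $\tilde p(Y|b)$ is Gaussian, with mean $Sb\hat H$ and column covariance $\nu I+Sb\tilde\Sigma b^HS^H$. We measure it by the auxiliary-channel rate [19], which is achievable by successive decoders that trust the posteriors they receive:
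$$
J_x=\frac1L\,\mathbb E\ln\frac{\tilde p(Y|B)}{q^{-n}\sum_b\tilde p(Y|b)}. \tag{3}
$$
The quantity $L(c_x-J_x)$ is the mean divergence between the true and postulated posteriors of $B$, so it is nonnegative.

Successive decoding with one pilot period, and one-shot estimation with $\tau$ pilot periods, give
$$
C_{\rm joint}=\frac1T\sum_{x=1}^{T-1}J_x,\qquad
C_{\rm full}=\frac1T\sum_{x=1}^{T-1}c_x,\qquad
C_{\rm one}^{\tau}=\frac{T-\tau}{T}J_\tau .
$$
The chain rule gives $C_{\rm joint}\le C_{\rm full}\le C_{\rm opt}$. We write $C(\alpha,\nu)$ when the load and noise level need to be shown.

In [1], $C_{\rm joint}$ and $C_{\rm one}$ are evaluated by the replica method. Appendix E shows that Propositions 2–4 below also hold for those replica expressions.

## IV. Main Results

### A. Large-System Analysis

We use three published facts.

**(F1)** [20] If $W$ is standard and independent of $(X,\mathcal O)$, and $\mathbb E\|X\|_F^2<\infty$, then $\frac{d}{da}I(X;\sqrt aX+W|\mathcal O)$ is the MMSE of $X$ given $(\sqrt aX+W,\mathcal O)$. This MMSE is nonincreasing in $a$.

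**(F2)** [2], [3] For $x>0$, let $a_x$ be the positive solution of
$$
\varphi(a):=\nu a+\frac{\alpha a}{1+a}=x, \tag{4}
$$
and put $s_x=a_x/x=1/(\nu+\alpha/(1+a_x))$. Let $A$ be $m\times n$ with i.i.d. $\mathcal{CN}(0,1/L)$ entries, where $m/L\to x$. Then, in probability and in mean,
$$
\frac1n\operatorname{Tr}(I+A^HA/\nu)^{-1}\to\frac1{1+a_x},\qquad
\frac1m\operatorname{Tr}(\nu I+AA^H)^{-1}\to s_x,
$$
$$
\frac1L\ln\det(I+A^HA/\nu)\to\alpha\ln(1+a_x)+xD(\nu s_x).
$$

**(F3)** [21] The norm $\|S\|$ has bounded moments and tends to $1+\sqrt\alpha$. If $k/L\to\rho<1$, the smallest singular value of the first $k$ columns of $S$ tends to $1-\sqrt\rho$.

Both $a_x$ and $s_x$ are strictly increasing in $x$. We will also often use the fact that revealing variables independent of the symbols under consideration cannot decrease the information about those symbols.

All comparisons pass through a reference channel with independent estimation errors. With $W'$ standard and independent of everything else, define
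$$
Z_a=\sqrt a\,H+W',\qquad R_n(a)=\frac1L I(B;Y\mid Z_a).
$$

**Lemma 1.** *For every finite system:*

1. *$R_n(a)$ is nondecreasing in $a$ and nonincreasing in $\nu$.*
2. *$R_n(\lambda a)\ge\lambda R_n(a)$ for $0\le\lambda\le1$.*
3. *$R_{n'}(a)\ge(n'/n)R_n(a)$ for $n'\le n$.*
4. *$R_n(a)\le\min\{(n/L)\ln q,\ N\ln(1+a)\}$.*

*Proof.* Put $\xi=1/(1+a)$ and $G=\sqrt\xi Z_a$. Then $H=\sqrt{1-\xi}\,G+\Delta$, where $\Delta$ has i.i.d. $\mathcal{CN}(0,\xi)$ entries. The matrix $B\Delta$ has the same law as $\Delta$ and is independent of $(B,G)$. So $Y$ equals $\sqrt{1-\xi}\,SBG$ plus Gaussian noise with column covariance $\nu I+\xi SS^H$. Whitening gives
$$
LR_n(a)=\mathbb E\,\mathcal I(\Lambda(a)),\qquad
\mathcal I(\Lambda):=I(B;\Lambda^{1/2}BG+W''\mid G), \tag{5}
$$
with $W''$ standard. Here $\Lambda(a)$ is obtained from $S^HS$ by mapping each eigenvalue $\sigma$ to
$$
\frac{a\sigma}{\nu(1+a)+\sigma}. \tag{6}
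$$

By data processing, $\mathcal I$ is monotone in the positive semidefinite order. By (F1), $\mathcal I(\lambda\Lambda)$ is concave in $\lambda$, and it vanishes at $\lambda=0$. Expression (6) is increasing in $a$ and decreasing in $\nu$, and it gives $\Lambda(\lambda a)\succeq\lambda\Lambda(a)$. This proves 1 and 2.

The chain-rule terms $I(b_j;Y|b_1,\dots,b_{j-1},Z_a)$ are nondecreasing in $j$, by independence and exchangeability of the streams. The last $n'$ terms therefore sum to at least $(n'/n)LR_n(a)$. Revealing the channels of the first $n-n'$ streams can only increase this sum, and turns it into $LR_{n'}(a)$. This proves 3.

Finally, $Y$ is Gaussian with column covariance $\nu I+SS^H$. Hence
$$
LR_n(a)\le N\,\mathbb E\ln\frac{\det(\nu I+SS^H)}{\det(\nu I+\xi SS^H)}\le LN\ln\frac1\xi .
$$
The other bound in 4 is the entropy of $B$. ∎

**Lemma 2.** *For every integer $x\ge1$, $J_x=R_n(a_x)+o(1)$.*

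*Proof.* See Appendix A. ∎

### B. Cross-User Covariances

**Proposition 1.** *For all $\alpha,\nu,M,N,q$ and every integer $x\ge1$, there is $\delta>0$ such that*
$$
J_x+\delta-o(1)\ \le\ c_x\ \le\ J_{x+1}+o(1).
$$

*Proof.* See Appendix B. ∎

The left inequality answers the question in [1, Sec. III-B]. At every SNR and load, $C_{\rm full}$ exceeds $C_{\rm joint}$ by a positive amount per chip. The right inequality limits the gain to that of one additional pilot period. It is also the basis of our converse.

### C. Upper Bound on the Constrained Capacity

**Proposition 2.** *For all $\alpha,\nu,M,N,q$ and $T\ge2$,*
$$
C_{\rm opt}(\alpha,\nu)\le4\,C_{\rm joint}(\alpha/2,\nu)+o(1). \tag{7}
$$
*Moreover, for $1\le\tau<T$ and $\theta=\tau/T$,*
$$
C_{\rm opt}(\alpha,\nu)\le\frac{T(T-1)}{\tau(T-\tau)}\,C_{\rm one}^{\tau}(\theta\alpha,\theta\nu)+o(1). \tag{8}
$$

In (7), half of the users are silent and the others keep their power. In (8), a fraction $\theta$ of the users transmit with power $P/\theta$. Rotating the active set keeps every user's average power at $P$. If $\theta M$ is an integer, all users may instead transmit with power $P$ from $\theta M$ antennas. The choice $\tau=\lfloor T/2\rfloor$ gives the constant
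$$
g_T=\frac{T(T-1)}{\lfloor T^2/4\rfloor}<4 .
$$

*Proof.* The output depends on $(\mathcal U,H)$ only through $(U_tU_1^{-1})_t$ and $U_1H$, which are jointly independent of $U_1$. Hence $I(U_1;\mathcal Y)=0$. In each remaining chain-rule term, reveal the symbols of all other periods. This gives
$$
TC_{\rm opt}\le(T-1)c_{T-1}\le(T-1)R_n(a)+o(1),\qquad a:=a_T, \tag{9}
$$
by Proposition 1 and Lemma 2.

To prove (7), put $w=\alpha a/(1+a)$, so that $\nu a=T-w>0$. Let $\lambda_x$ be $(x-w/2)/(T-w)$ clipped to $[0,1]$. Then
$$
\lambda_x+\lambda_{T-x}=1. \tag{10}
$$
Let $a'_x$ solve (4) at load $\alpha/2$. If $\lambda_x>0$, then
$$
\nu\lambda_xa+\frac\alpha2\,\frac{\lambda_xa}{1+\lambda_xa}
\le\lambda_x(T-w)+\frac w2\le x .
$$
Thus $a'_x\ge\lambda_xa$ for every $x$. Lemmas 1 and 2 and identity (10) give
$$
TC_{\rm joint}(\alpha/2,\nu)\ge\frac12\sum_{x=1}^{T-1}\lambda_xR_n(a)-o(1)
=\frac{T-1}{4}R_n(a)-o(1).
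$$
Together with (9), this proves (7).

To prove (8), note that (4) is unchanged when $\alpha$, $\nu$, and $x$ are all multiplied by $\theta$. So $\tau$ pilots in the reduced system produce exactly the value $a$. Lemmas 1 and 2 give
$$
TC_{\rm one}^\tau(\theta\alpha,\theta\nu)\ge(T-\tau)\,\theta R_n(a)-o(1),
$$
and (9) completes the proof. ∎

### D. Sharpness

**Proposition 3.** *Fix $T,M,N,q$.*

*(a) If $\alpha<T$, then*
$$
\lim_{\nu\to0}\liminf C_{\rm opt}(\alpha,\nu)=\alpha\Bigl(1-\frac1T\Bigr)\ln q .
$$

*(b) For all $\alpha',\nu',\varepsilon>0$,*
$$
\limsup TC_{\rm joint}(\alpha',\nu')\le(1+\varepsilon)\Bigl\lfloor\frac{T^2}4\Bigr\rfloor\ln q+TN\ln\Bigl(1+\frac1\varepsilon\Bigr). \tag{11}
$$
*The same bound holds for every $C_{\rm one}^\tau$. It holds for $C_{\rm full}$ with $T+1$ in place of $T$ on the right.*

Thus the optimal receiver can support almost $T$ streams per chip while sacrificing only one period. In contrast, LMMSE estimation needs about $\alpha'$ known periods before $\alpha'$ streams per chip become useful.

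*Proof.* Part (a) is proved in Appendix C.

For (b), let $j$ be the least integer with $(1+\varepsilon)j\ge\alpha'$. For $x<j$, equation (4) gives $a_x/(1+a_x)\le x/\alpha'<1/(1+\varepsilon)$, so $a_x<1/\varepsilon$. By Lemmas 1 and 2, each such stage contributes at most $N\ln(1+1/\varepsilon)$ in the limit. The other $\max\{T-j,0\}$ stages contribute at most $(1+\varepsilon)j\ln q$ each. This proves (11).

Monotonicity of $R_n$ gives $C_{\rm one}^\tau\le C_{\rm joint}+o(1)$. Proposition 1 gives $TC_{\rm full}\le\sum_{x=1}^{T}J_x+o(1)$, to which the same argument applies. ∎

**Corollary 1.**

*(a) Fix $T,M,N$. The supremum over $q,\alpha,\nu$ of*
$$
\frac{\limsup C_{\rm opt}(\alpha,\nu)}{\sup_{0<\theta\le1}\limsup C_{\rm joint}(\theta\alpha,\theta\nu)}
$$
*is exactly $g_T$. The same holds with $\max_\tau C^\tau_{\rm one}$ in place of $C_{\rm joint}$.*

*(b) Let $q=4$ and $M=N=1$. For every $g<4$ there are $T,\alpha,\nu$ such that*
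$$
\liminf C_{\rm opt}(\alpha,\nu)>g\sup_{\alpha',\nu'}\limsup C_{\rm full}(\alpha',\nu').
$$

*Proof.* The upper bound in (a) is (8). By Proposition 3(a), $TC_{\rm opt}$ comes arbitrarily close to $T(T-1)\ln q$. For (a), divide by (11), let $q\to\infty$, and then let $\varepsilon\to0$. For (b), use the bound on $C_{\rm full}$ with $\varepsilon=1/T$, and let $T\to\infty$. ∎

So the constant in (7) cannot be lowered, even with all covariances, an optimized load, and unlimited power.

**Remark 1.** The upper bound in Proposition 1 is also sharp. Let $x<\alpha<x+1$ and $\nu\to0$. Proposition 3(a) with $T=x+1$, together with (9), shows that $c_x$ and $J_{x+1}$ both approach $\alpha\ln q$. Meanwhile $J_x\le N\ln(\alpha/(\alpha-x))+o(1)$. For single-antenna QPSK at load $3/2$, the first data period approaches $3$ bits per chip with all covariances. Without them, its rate is at most $\log_23\approx1.58$ bits per chip.

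### E. Fixed Load

Silencing users is needed for a constant-factor guarantee only when the load is close to $T$.

**Proposition 4.** *With the same $\alpha$ and $\nu$ on both sides, $C_{\rm joint}\ge\eta\,C_{\rm opt}-o(1)$, where*
$$
\eta=\frac12\Bigl(1-\frac{\alpha}{T-1}\Bigr)\ \text{ if }\alpha<T-1,\qquad
\eta=\frac12\Bigl(1-\frac T\alpha\Bigr)\ \text{ if }\alpha>T .
$$
*If $T-1<\alpha<T$, no positive $\eta$ works for all $q$ and $\nu$.*

*Proof.* Let $a=a_T$. Suppose that $\lambda_x\in[0,1]$ and $\varphi(\lambda_xa)\le x$. Then $a_x\ge\lambda_xa$, so $J_x\ge\lambda_xR_n(a)-o(1)$. By (9), we may take $\eta=(T-1)^{-1}\sum_{x=1}^{T-1}\lambda_x$.

For $\alpha<T-1$, use $\varphi(\lambda a)\le\lambda T+(1-\lambda)\alpha$ and take $\lambda_x=\max\{x-\alpha,0\}/(T-\alpha)$. This is convex in $x$, so the trapezoidal rule on $[0,T]$ gives $\sum_{x=1}^{T-1}\lambda_x\ge(T-\alpha-1)/2$.

For $\alpha>T$, use $\varphi(\lambda a)\le\lambda(1+a)T$ and $1/(1+a)\ge1-T/\alpha$. Take $\lambda_x=(x/T)(1-T/\alpha)$.

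For $T-1<\alpha<T$, every stage satisfies $J_x\le N\ln(\alpha/(\alpha-x))+o(1)$. By Proposition 3(a), $C_{\rm opt}$ is unbounded over $q$ and $\nu$. ∎

### F. Long Coherence Time

Let $C_{\rm coh}=L^{-1}I(B;Y|H)$ be the rate with perfect CSI.

**Proposition 5.** *Fix $\alpha,\nu,M,N,q$. There are $\kappa_1,\kappa_2>0$ such that, for every $T\ge2$ and all sufficiently large $L$,*
$$
C_{\rm coh}-C_{\rm opt}\le\frac{\kappa_2}T,\qquad
\kappa_1\frac{\ln T}T\le C_{\rm coh}-C_{\rm full}\le C_{\rm coh}-C_{\rm joint}\le\kappa_2\frac{\ln T}T .
$$

*Proof.* See Appendix D. ∎

At any fixed SNR, the optimal receiver therefore removes all but a fraction $O(1/\ln T)$ of the loss of joint CE-MUDD.

## V. Conclusions

Once the number of active users may be chosen, the lower bound of [1] is within a factor of four of the PSK-constrained capacity, and no smaller constant holds. With power transferred to the active users, the exact constant is $g_T$. Without that transfer, the best constant for given $T$ lies between $g_T$ and $4$, and we have not determined it.

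The extremal examples require very high SNR, so they mark a limit on universal guarantees and do not predict practical gains. Propositions 1 and 5 describe the gains available at any fixed SNR. Signaling that carries information in the amplitude is not covered.

## Appendix A. Proof of Lemma 2

Put $\xi=1/(1+a_x)$ and $\Omega=\nu I+\xi SS^H$.

*Replacing $\tilde\Sigma$ by $\xi I$.* The matrix $\Sigma$ has the law of $Q\Sigma Q^H$, where $Q$ is an independent Haar unitary. Since $\|\Sigma\|\le1$, each entry of $Q\Sigma Q^H$ is a $2$-Lipschitz function of $Q$. Such a function deviates from its mean by more than $u$ with probability at most $4e^{-cnu^2}$, for an absolute constant $c>0$ [22, Ch. 5]. The mean matrix is $(n^{-1}\operatorname{Tr}\Sigma)I$. By (F2) and a union bound over the $nM$ retained entries,
$$
\epsilon:=\|\tilde\Sigma-\xi I\|\to0\quad\text{in probability},
$$
and $\epsilon\le1$.

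Replacing $\tilde\Sigma$ by $\xi I$ changes $\ln\tilde p(Y|b)$ by at most
$$
\epsilon\|S\|^2\Bigl(\frac{NL}{\nu}+\frac{(\|Y\|_F+\|S\|\|\hat H\|_F)^2}{\nu^2}\Bigr),
$$
uniformly in $b$. This has mean $o(L)$, by (F3) and the Cauchy–Schwarz inequality.

*Replacing the errors by independent ones.* Let $\Delta=H-\hat H$ and $V=(\hat H,\Delta)\in\mathbb C^{n\times2N}$. The matrix $V$ is independent of $(S,B,W)$. Define
$$
e_b=\|\Omega^{-1/2}(S(B-b)\hat H+SB\Delta+\sqrt\nu W)\|_F^2,
$$
$$
\Psi(V)=-\mathbb E_{S,B,W}\ln\Bigl(q^{-n}\sum_b\exp(e_B-e_b)\Bigr).
$$
The first step shows that $LJ_x=\mathbb E\Psi(V)+o(L)$. Also $LR_n(a_x)=\mathbb E\Psi(V')$, where $V'$ has independent Gaussian entries with variances $1-\xi$ and $\xi$ in its two halves.

The logarithm of a sum of exponentials is $1$-Lipschitz in the maximum norm. Hence, for a constant $C$,
$$
|\Psi(V)-\Psi(V')|\le C(\sqrt L+\|V\|_F+\|V'\|_F)\|V-V'\|_F. \tag{12}
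$$

Given $A$, the columns of $\hat H$ and $\Delta$ are independent Gaussians with covariances $I-\Sigma$ and $\Sigma$. By (F2), $V^HV/n$ converges in mean square to $\operatorname{diag}((1-\xi)I_N,\xi I_N)$. So does $V'^HV'/n$.

The laws of $V$ and $V'$ are both invariant under left multiplication by unitaries. We can therefore realize them as $Q_0(V^HV)^{1/2}$ and $Q_0(V'^HV')^{1/2}$, with the same independent uniformly distributed $n\times2N$ isometry $Q_0$. Then $\mathbb E\|V-V'\|_F^2=o(L)$, and (12) proves the lemma. ∎

The argument is unchanged if the average in (3) is restricted to those $b$ that agree with $B$ on a fixed set of streams. Write $B=(B_1,B_2)$, with $B_1$ the symbols of that set. The restricted rate then satisfies
$$
LJ_x(B_2|B_1)=I(B_2;Y\mid B_1,Z_{a_x})+o(L). \tag{13}
$$

## Appendix B. Proof of Proposition 1

### A. Exchanging Chips for Direct Observations

The next lemma is a version of the interpolation bounds in [6], [8]. It removes one measurement at a time, in the spirit of [7].

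**Lemma 3.** *Let $X\in\mathbb C^{n\times N}$ satisfy $\mathbb E\|X\|_F^2\le nN$, and let $\mathcal O$ be any side information. Let $A,W^\circ$ be as in (2), and let $A,W^\circ,W'$ be independent of $(X,\mathcal O)$. For fixed $s>0$,*
$$
I(X;AX+\sqrt\nu W^\circ|\mathcal O)\le I(X;\sqrt{xs}\,X+W'|\mathcal O)+xLN\,D(\nu s)+O(\sqrt L).
$$

*Proof.* Observe the first $k$ rows of $AX+\sqrt\nu W^\circ$, together with $\sqrt aX+W'$. Given $\mathcal O$, let $F(k,a)$ be the resulting information about $X$, and let $e(k,a)\in[0,1]$ be the MMSE per entry. Put $d=s/L$.

The next row of $A$ is independent of the estimation error. The Gaussian maximum-entropy bound and $\ln z\le z-1$ give
$$
F(k+1,a)-F(k,a)\le N\ln\Bigl(1+\frac{n\,e(k,a)}{L\nu}\Bigr)\le dnN\,e(k,a)+ND(\nu s).
$$
By (F1), $F(k,a+d)-F(k,a)\ge dnN\,e(k,a+d)$. Therefore
$$
F(k+1,a)\le F(k,a+d)+ND(\nu s)+dnN\,[e(k,a)-e(k,a+d)].
$$

Iterate this from $(xL,u)$ to $(0,u+xs)$, and average over $u\in[0,L^{-1/2}]$. Since $e(k,\cdot)$ is monotone with values in $[0,1]$, each bracket has average at most $d\sqrt L$. The brackets thus contribute at most $xL\,d^2nN\sqrt L=O(\sqrt L)$. Finally, $F(xL,0)\le F(xL,u)$ and $F(0,u+xs)\le F(0,xs)+nNu$. ∎

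### B. Upper Bound

Put $s=s_{x+1}$ and $Z=Z_{xs}$. Equation (4) gives
$$
\nu s+\frac{\alpha s}{1+xs+s}=1. \tag{14}
$$
Both $Y^\circ$ and $Z$ depend on $(B,Y)$ only through $H$, and $I(B;Y)=0$. The chain rule then gives
$$
Lc_x=I(H;Y^\circ|Y)-I(H;Y^\circ|Y,B),
$$
$$
LR_n(xs)=I(H;Z|Y)-I(H;Z|Y,B).
$$
By Lemma 3, the first terms satisfy
$$
I(H;Y^\circ|Y)-I(H;Z|Y)\le xLN\,D(\nu s)+o(L). \tag{15}
$$

The second terms differ by $I(H;Y^\circ,Y|B)-I(H;Z,Y|B)$, which involves only Gaussian channels. By (F2),
$$
\frac{I(H;Y^\circ,Y|B)}{LN}\to\alpha\ln(1+xs+s)+(x+1)D(\nu s),
$$
$$
\frac{I(H;Z,Y|B)}{LN}\to\alpha\ln(1+xs)+\alpha\ln\Bigl(1+\frac s{1+xs}\Bigr)+D(\nu s).
$$
The second limit applies (F2) to one period with noise level $\nu(1+xs)$. By (14), the corresponding solution of (4) is $s/(1+xs)$.

The second terms thus differ by $xLN\,D(\nu s)+o(L)$, which cancels (15). Hence
$$
c_x\le R_n(xs)+o(1)\le R_n(a_{x+1})+o(1)=J_{x+1}+o(1).
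$$

### C. Lower Bound

For a single PSK symbol $b$ and independent standard $h,w,w'\in\mathbb C^N$, define
$$
\psi(a,r)=I(b;\sqrt a\,h+w,\ \sqrt r\,bh+w').
$$
As in (5), this is the coherent single-user rate at SNR $ar/(1+a+r)$. By (F1), it is continuous and strictly increasing in $a,r>0$.

Fix $0<\varepsilon<\min\{1,\alpha\}$. Let $B_2$ contain the last $n_2=\lfloor\varepsilon L\rfloor$ symbols, and let $B_1$ contain the others. The chain rule for divergence and (13) give
$$
\begin{aligned}
L(c_x-J_x)&\ge I(B_2;Y,Y^\circ|B_1)-I(B_2;Y|B_1,Z_{a_x})-o(L)\\
&\ge n_2\bigl[I(b_n;Y,Y^\circ|B_1)-I(b_n;Y|b_1,\dots,b_{n-1},Z_{a_x})\bigr]-o(L).
\end{aligned} \tag{16}
$$
The second step uses independence and exchangeability of the streams.

*The subtracted term.* After the known means are removed, the interference plus noise is Gaussian with column covariance $\Omega'=\nu I+S'S'^H/(1+a_x)$. Here $S'$ is $S$ without its last column $\mathbf s_n$. The term equals $\mathbb E\,\psi(a_x,\mathbf s_n^H\Omega'^{-1}\mathbf s_n)$. By (F2), it tends to $\psi(a_x,r)$, where
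$$
\nu r+\frac{\alpha r}{1+a_x+r}=1. \tag{17}
$$

*The first term.* Project $Y^\circ$ and $Y$ separately onto the orthogonal complements of the signatures of the other $n_2-1$ streams in $B_2$. The remaining signatures are still i.i.d. Gaussian. Given $B_1$, the stacked interference plus noise is Gaussian, and its covariance $\Omega''$ has a unitarily invariant law.

Stream $n$ enters through a two-column matrix $E$, independent of $\Omega''$. The columns of $E$ are its projected training and data signatures, padded with zeros. Unitary invariance and (F2) give
$$
E^H\Omega''^{-1}E\to s^{(\varepsilon)}\operatorname{diag}(x-\varepsilon,\,1-\varepsilon)
$$
in probability. Here $s^{(\varepsilon)}$ is the value of $s_{x+1-2\varepsilon}$ at load $\alpha-\varepsilon$. Information is monotone in this Gram matrix, so the first term has lower limit at least
$$
\psi\bigl((x-\varepsilon)s^{(\varepsilon)},(1-\varepsilon)s^{(\varepsilon)}\bigr).
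$$
As $\varepsilon\to0$, this tends to $\psi(xs,s)$.

Now $xs>xs_x=a_x$, and comparing (14) with (17) gives $s\ge r$. Thus $\psi(xs,s)>\psi(a_x,r)$. For a small fixed $\varepsilon$, (16) yields $\liminf(c_x-J_x)>0$. ∎

## Appendix C. Proof of Proposition 3(a)

The upper bound follows from $I(U_1;\mathcal Y)=0$. For the lower bound, keep one receive antenna, write $H=h$, and assume $\nu\le1$. Constants $C_i$ depend only on $\alpha,T,q$.

Draw $(\mathcal U',h')$ from the posterior given $\mathcal Y$. Put
$$
v_t=U_th,\qquad v'_t=U'_th',\qquad d_t=\|v_t-v_t'\|^2/L .
$$
Let $\mu=\min\{1,T-\alpha\}$, $\delta=\nu^{\mu/2}$, and $\mathcal E=\{\max_td_t\ge\delta\}$. We first show that $\Pr(\mathcal E)\to0$ for small fixed $\nu$.

*A lower bound on the output density.* Given $\mathcal U$, the output is Gaussian with covariance $\nu I+AA^H$, where $A$ now stacks all $T$ periods. With probability tending to one, the determinant of this covariance is at most $\nu^{LT-n}(1+2T)^n$, and the quadratic form in the density is at most $2LT$. On that event,
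$$
p(\mathcal Y)\ge q^{-nT}p(\mathcal Y|\mathcal U)\ge e^{-C_1L}\nu^{-(LT-n)} .
$$

*Change of measure.* For fixed $(v_t)$ and $(v'_t)$, averaging over the spreading and the noise gives
$$
\mathbb E\,p(\mathcal Y|\mathcal U',h')=\prod_t[\pi(2\nu+d_t)]^{-L}.
$$
Bayes' rule therefore yields
$$
\Pr(\mathcal E)\le o(1)+e^{C_1L}\nu^{LT-n}\,\mathbb E_0\Bigl[1_{\mathcal E}\prod_t(\nu+d_t)^{-L}\Bigr],
$$
where under $\mathbb E_0$ the two signals are independent draws from the prior.

Let $k=\min\{n-1,L(T-1)\}$. On $\mathcal E$, bound the largest $d_t$ below by $\delta$ and the others by the smallest $d_t$. This gives
$$
\prod_t(\nu+d_t)^{-L}\le\delta^{-L}\nu^{k-L(T-1)}\sum_td_t^{-k}.
$$
Under $\mathbb E_0$, the variable $Ld_t/2$ has the Gamma$(n,1)$ law, so
$$
\mathbb E_0d_t^{-k}=\Bigl(\frac L2\Bigr)^k\frac{(n-k-1)!}{(n-1)!}\le\frac{(L/2)^k}{k!}\le e^{L/2}.
$$
Consequently,
$$
\Pr(\mathcal E)\le o(1)+Te^{C_2L}\delta^{-L}\nu^{\min\{L-1,\,LT-n\}} .
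$$
This tends to zero once $e^{C_2}\nu^{\mu/2}<1$.

*Recovering the relative phases.* Let $\Theta_i=(u_{t,i}/u_{1,i})_{t\ge2}$, and define $\Theta'_i$ likewise. If $\Theta_i$ and $\Theta_i'$ differ at position $t$, then
$$
|v_{t,i}-v'_{t,i}|+|v_{1,i}-v'_{1,i}|\ge2\sin(\pi/q)|h_i| .
$$
Outside $\mathcal E$, this can occur for at most $C_3\sqrt\delta\,n$ streams with $|h_i|^2>\sqrt\delta$. Also $\Pr(|h_i|^2\le\sqrt\delta)\le\sqrt\delta$. So the average $p$ of the probabilities $\Pr(\Theta'_i\ne\Theta_i)$ is at most $C_4\sqrt\delta+o(1)$.

The $\Theta_i$ are independent and uniform on $q^{T-1}$ values. With $h_2$ the binary entropy, Fano's inequality gives
$$
I(\mathcal U;\mathcal Y)\ge n\bigl[(1-p)(T-1)\ln q-h_2(p)\bigr].
$$
Let $L\to\infty$ and then $\nu\to0$. ∎

## Appendix D. Proof of Proposition 5

Constants in this appendix do not depend on $T$ or on large $L$.

### A. Optimal Receiver

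The chain rule gives
$$
LT(C_{\rm coh}-C_{\rm opt})=I(H;\mathcal Y|\mathcal U)-I(H;\mathcal Y).
$$
By Jensen's inequality, the first term is at most $nN\ln(1+T/\nu)$. The rows $h_i$ of $H$ are independent, so it suffices to show that $I(h_i;\mathcal Y)\ge N\ln T-O(1)$.

We use the $q$th-power method of carrier recovery [23]. With $\mathbf s$ the $i$th column of $S_t$, let $z_t=\mathbf s^HY_t/\|\mathbf s\|^2$. Given $(H,\mathcal U,\mathbf s)$, this equals $u_{t,i}h_i$ plus circular Gaussian noise. Its unconditional moments of order $2q$ are bounded.

For $z\in\mathbb C^N$ with first coordinate $z^{(1)}$, put $\chi(z)=(z^{(1)})^{q-1}z$. This map is a holomorphic polynomial and $u_{t,i}^q=1$, so
$$
\mathbb E[\chi(z_t)\mid H]=\chi(h_i).
$$
The $z_t$ are i.i.d. given $H$. Hence the average of the $\chi(z_t)$ estimates $\chi(h_i)$ with mean-squared error $O(1/T)$.

The map $\chi$ is $q$-to-one almost everywhere, with real Jacobian $q^2|z^{(1)}|^{2N(q-1)}$. So $\chi(h_i)$ has finite differential entropy. The Gaussian maximum-entropy bound on the estimation error now gives $I(h_i;\mathcal Y)\ge N\ln T-O(1)$.

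### B. LMMSE-Based Receivers

From (6),
$$
\frac{a}{1+a+\|S\|^2/\nu}\,\frac{S^HS}\nu\ \preceq\ \Lambda(a)\ \preceq\ \frac a{1+a}\,\frac{S^HS}\nu .
$$
Let $f(\lambda)=L^{-1}\mathbb E\,\mathcal I(\lambda S^HS/\nu)$, so that $f(1)=C_{\rm coh}$. Concavity along rays and $\mathcal I\le n\ln q$ give
$$
\frac{f'(1)}{1+a}\le C_{\rm coh}-R_n(a)\le\frac{(n/L)\ln q\ \mathbb E(1+\|S\|^2/\nu)}{1+a}. \tag{18}
$$

By (F1), $L\nu f'(1)$ is the MMSE of $SBG$ with perfect CSI. To bound it below, reveal all but the first $k=\lfloor\min\{n,L\}/2\rfloor$ symbols. By (F3), with probability tending to one, the first $k$ columns of $S$ have smallest singular value at least $1/4$, and $\|S\|\le2+\sqrt\alpha$.

On this event, the MMSE is at least $1/16$ of the sum of the MMSEs of the first $k$ rows of $BG$. Each of these is at least its value when all other symbols are known. That is a single-user MMSE at bounded SNR, and so is bounded away from zero. Thus $\liminf f'(1)>0$.

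Equation (4) gives $x/(\nu+\alpha)\le a_x\le x/\nu$. Now sum (18) over the stages, using $J_x=R_n(a_x)+o(1)$ and $c_x\le R_n(a_{x+1})+o(1)$. Both sums have order $\ln T$. The pilot period adds only $C_{\rm coh}\le(n/L)\ln q$. ∎

## Appendix E. Relation to the Replica Expressions

Fix $x$, and put $a=a_x$ and $\xi=1/(1+a)$. In our normalization, the stage rate in [1, Props. 3 and 4] is
$$
J_x^{\rm RS}=\alpha\int_0^1\psi(a,r_\kappa)\,d\kappa,
$$
where $r_\kappa$ attains
$$
\Phi(\kappa)=\min_{r>0}\bigl\{\alpha N\ln(1+\xi r)+\alpha(1-\kappa)\psi(a,r)+ND(\nu r)\bigr\}.
$$
Indeed, the fixed-point equation of [1] is the stationarity condition of this function, and its selection rule picks the smallest stationary value. As a minimum of affine functions with bounded slopes, $\Phi$ is Lipschitz and has derivative $-\alpha\psi(a,r_\kappa)$ almost everywhere. Hence $J_x^{\rm RS}=\Phi(0)-\Phi(1)$.

Write $LR_n(a)=I(BH;Y|Z_a)-I(H;Y|B,Z_a)$. Lemma 3, applied to one period with $X=BH$ and $s=r_0$, bounds the first term by $L\Phi(0)+o(L)$. By (F2), the second term is $L\Phi(1)+o(L)$. Therefore
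$$
J_x\le J_x^{\rm RS}+o(1). \tag{19}
$$

Next, $N\ln(1+\xi r)+\psi(a,r)$ is the information about $(b,h)$ in one observation of power $r$, given the side information. It is therefore at most $N\ln(1+r)$. Choosing $r=\xi r_1$ in $\Phi(0)$ and using $D(\xi z)\le D(z)+\ln(1/\xi)$ gives $\Phi(0)\le\Phi(1)+N\ln(1+a)$. Since also $\psi\le\ln q$,
$$
J_x^{\rm RS}\le\min\{\alpha\ln q,\ N\ln(1+a_x)\}. \tag{20}
$$

By (19), every lower bound on $C_{\rm joint}$ and $C_{\rm one}$ in Propositions 2 and 4 holds for the replica expressions. The upper bounds on these rates in Propositions 3 and 4 need only (20), whose right side is nondecreasing in $x$. They therefore hold as well. ∎

## References

[1] K. Takeuchi, M. Vehkaperä, T. Tanaka, and R. R. Müller, "Large-system analysis of joint channel and data estimation for MIMO DS-CDMA systems," *IEEE Trans. Inf. Theory*, vol. 58, 2012; arXiv:1002.4470.

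[2] D. N. C. Tse and S. V. Hanly, "Linear multiuser receivers: Effective interference, effective bandwidth and user capacity," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[3] S. Verdú and S. Shamai, "Spectral efficiency of CDMA with random spreading," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[4] T. Tanaka, "A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[5] D. Guo and S. Verdú, "Randomly spread CDMA: Asymptotics via statistical physics," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[6] S. B. Korada and N. Macris, "Tight bounds on the capacity of binary input random CDMA systems," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[7] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[8] J. Barbier, N. Macris, M. Dia, and F. Krzakala, "Mutual information and optimality of approximate message-passing in random linear estimation," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

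[9] J. Evans and D. N. C. Tse, "Large system performance of linear multiuser receivers in multipath fading channels," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[10] B. Hassibi and B. M. Hochwald, "How much training is needed in multiple-antenna wireless links?" *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[11] T. Li and O. M. Collins, "A successive decoding strategy for channels with memory," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[12] K. Padmanabhan, S. Venkatraman, and O. M. Collins, "Tight upper and lower bounds on the constrained capacity of non-coherent multi-antenna channels," in *Proc. IEEE ISIT*, 2008.

[13] K. Takeuchi, R. R. Müller, M. Vehkaperä, and T. Tanaka, "On an achievable rate of large Rayleigh block-fading MIMO channels with no CSI," arXiv:1111.4626.

[14] X. Meng, K. Gao, and B. M. Hochwald, "A training-based mutual information lower bound for large-scale systems," arXiv:2108.00034.

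[15] K. Gao *et al.*, "Training-based equivalence relations in large-scale quantized communication systems," arXiv:2012.00969.

[16] N. Jindal, A. Lozano, and T. L. Marzetta, "What is the value of joint processing of pilots and data in block-fading channels?" arXiv:0905.0838.

[17] G. Koliander, E. Riegler, G. Durisi, and F. Hlawatsch, "Degrees of freedom of generic block-fading MIMO channels without a priori channel state information," arXiv:1310.2490.

[18] L. Zheng and D. N. C. Tse, "Communication on the Grassmann manifold: A geometric approach to the noncoherent multiple-antenna channel," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[19] D. M. Arnold, H.-A. Loeliger, P. O. Vontobel, A. Kavčić, and W. Zeng, "Simulation-based computation of information rates for channels with memory," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[20] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

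[21] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, 2010.

[22] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge Univ. Press, 2019.

[23] A. J. Viterbi and A. M. Viterbi, "Nonlinear estimation of PSK-modulated carrier phase with application to burst digital transmission," *IEEE Trans. Inf. Theory*, vol. 29, 1983.
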